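\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mo}{\overline{m}}
\newcommand{\ma}{\widetilde{m}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\textbf{Optimism Keeps the Proposers' Advantage\\ in Matching Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In centralized UCB, agents rank arms by upper confidence bounds and a platform matches them by the agent-proposing Gale--Shapley algorithm. The known guarantee compares each agent with its \emph{worst} stable match, which in a large market can be far below its best one. We ask which stable matchings the method actually plays. We show that, outside $O(\log n)$ of the first $n$ rounds, it plays a stable matching in which some agent is envied by no one. In a uniformly random market with $N$ agents and $N$ arms, it follows that all but $(1+o(1))N\log\log N/\log N$ agents have logarithmic regret against their \emph{best} stable match, whatever the mean rewards behind the rankings. This count is sharp, including the constant: a single agent with small reward gaps can cause linear regret for that many others. We also obtain guarantees for arbitrary arm preferences, and show that almost no agent can gain more than $O(\log n)$ by misreporting.
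\end{abstract}

\section{Introduction}

A two-sided market can have many stable matchings, and the choice among them matters. With $N$ participants on each side and uniformly random preferences, the Gale--Shapley (GS) algorithm \cite{gs} gives the proposing side partners of average rank about $\log N$. In that side's worst stable matching the average rank is about $N/\log N$ \cite{pittel89}. In this paper we study how much of this advantage survives when the proposers must learn their preferences.

We use the model of Liu, Mania and Jordan \cite{lmj}, in which agents face a bandit problem and arms have preferences over agents. In their \emph{centralized UCB} method, each agent ranks the arms by upper confidence bounds, and the platform runs agent-proposing GS in every round. The method needs no coordinated exploration. It is what happens when standard learners use a standard clearinghouse.

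Liu et al.\ proved logarithmic regret against each agent's pessimal stable match, and gave a three-agent example with linear regret against the optimal one. Later work reached the optimal match by designing other algorithms \cite{zwf,kl,kwl}. For centralized UCB itself, the pessimal benchmark has, to our knowledge, never been improved. It leaves open whether the example describes a few agents or nearly all of them. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We strengthen the benchmark in every market. Centralized UCB concentrates on \emph{anchored} matchings: stable matchings in which some agent is envied by no one (Theorem~\ref{thm:anchor}). In the other direction, an unenvied agent who learns slowly can hold the market away from the optimal matching indefinitely (Theorem~\ref{thm:slow}).
\item We determine how many agents can lose their optimal match in a uniformly random market. For the worst mean rewards consistent with the rankings, the number is
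\[
(1+o(1))\,\frac{N\log\log N}{\log N},
\]
and all other agents have logarithmic agent-optimal regret. This is our main result (Theorem~\ref{thm:main}). The earlier bound gives logarithmic agent-optimal regret to only $o(N)$ agents.
\item We show that the advantage does not depend on the arms being random. For any arm preferences, almost every agent is guaranteed one of roughly its top $\log^2N$ arms, while its pessimal match can have expected rank about $N/2$ (Theorem~\ref{thm:arbitrary}).
\item We extend the incentive guarantee of \cite{lmj} from a vanishing fraction of a random market to almost all of it (Corollary~\ref{cor:honest}).
\end{itemize}

\paragraph{Where the rate comes from}
GS stops when every arm has received a proposal, which takes about $N\log N$ proposals. Worse stable matchings are reached by making further proposals, and they stay anchored until every arm has received \emph{two}. Collecting every coupon twice takes only about $N\log\log N$ additional draws. About one in $\log N$ of these displaces an agent.

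\section{Problem setting}

There are $N$ agents and $N$ arms. We study balanced markets because in unbalanced random markets almost every agent has a unique stable partner \cite{akl}. Each arm $a$ has a fixed strict ranking $\succ_a$ of the agents. Agent $i$ has distinct mean rewards $\mu_i(a)\in[0,1]$, which define its true ranking. Rewards are independent, identically distributed for each pair $(i,a)$, and $\frac12$-sub-Gaussian, as are rewards in $[0,1]$. For $\sigma$-sub-Gaussian rewards one multiplies the bonus below by $2\sigma$, and only the constants in $B(n)$ and $\delta$ change.

\paragraph{Centralized UCB}
Let $T_{i,a}(t)$ be the number of times $i$ was matched to $a$ before round $t$, and let $\widehat\mu_{i,a}(t)$ be the average of those rewards. In round $t$, agent $i$ ranks the arms by
\[
u_{i,a}(t)=\widehat\mu_{i,a}(t)+\sqrt{\frac{3\log t}{2T_{i,a}(t)}},
\]
where $u_{i,a}(t)=\infty$ if $T_{i,a}(t)=0$ and ties are broken arbitrarily. The platform plays the output $m_t$ of agent-proposing GS on these rankings.

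\paragraph{Stable matchings}
Agent $i$ \emph{desires} arm $a$ at a matching $m$ if $\mu_i(a)>\mu_i(m(i))$. The matching is \emph{stable} if every arm prefers its partner to all agents who desire it. We write $m\succeq m'$ if every agent weakly prefers $m$ to $m'$. We use three classical facts \cite{gs,df,gi}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item On the true rankings, and for any order of proposals, GS returns a stable matching $\mo$ with $\mo\succeq m$ for all stable $m$.
\item If $m$ and $m'$ are stable, giving each agent the worse of its two partners defines a stable matching $m\wedge m'$. In it each arm has the better of its two partners.
\item In a single run of GS, no agent can obtain a better arm by misreporting.
\end{enumerate}
The \emph{agent-optimal regret} of $i$ is $\overline R_i(n)=n\mu_i(\mo(i))-\sum_{t\le n}\EE\,\mu_i(m_t(i))$. The agent-pessimal regret uses the worst stable partner of $i$ in place of $\mo(i)$.

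\paragraph{Anchored matchings}
Agent $k$ is an \emph{anchor} of a stable matching $m$ if no agent desires $m(k)$. A stable matching with an anchor is \emph{anchored}. The matching $\mo$ is anchored, by the proof of Lemma~\ref{lem:noerr} below. Let $\ma(i)$ be the worst partner of $i$ over all anchored matchings. We call $i$ \emph{secure} if $\ma(i)=\mo(i)$, and \emph{vulnerable} otherwise. These notions depend only on the rankings.

\section{Centralized UCB in arbitrary markets}

\subsection{A stronger benchmark}

Let $\Delta_{i,a}$ be the gap in mean reward between $a$ and the next better arm of agent $i$, with $\Delta_{i,a}=\infty$ for its favorite arm. Put
\[
B(n)=2N^2+6\log n\sum_{i,a}\Delta_{i,a}^{-2}.
\]

\begin{theorem}\label{thm:anchor}
Under centralized UCB, the expected number of rounds $t\le n$ in which $m_t$ is not anchored is at most $B(n)$. Consequently,
\[
\overline R_i(n)\le n\big(\mu_i(\mo(i))-\mu_i(\ma(i))\big)+B(n)\qquad\text{for every } i.
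\]
In particular, secure agents have $O(\log n)$ agent-optimal regret.
\end{theorem}

The analysis in \cite{lmj} uses only that the platform's output is stable for the submitted rankings. Theorem~\ref{thm:anchor} also uses that the agents propose.

\begin{example}[Opposed preferences]
Let $N=2$, let agent $i$ prefer arm $i$, and let arm $i$ prefer the other agent. Both matchings are stable. In the pessimal one each agent desires the other's arm, so it is not anchored. Both agents are therefore secure.
\end{example}

\subsubsection{Proof of Theorem~\ref{thm:anchor}}

We say that agent $i$ \emph{errs} in round $t$ if it ranks $m_t(i)$ above an arm that it desires at $m_t$. The first lemma is the usual UCB argument \cite{auer,lmj}.

\begin{lemma}\label{lem:errors}
Suppose that agent $i$ uses UCB. There is a random variable $W_i$ with $\EE W_i\le N$ such that, whatever the other agents do and for all $n$, agent $i$ errs in at most $W_i+N+6\log n\sum_a\Delta_{i,a}^{-2}$ of the first $n$ rounds.
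\end{lemma}

\begin{proof}
Sample the reward sequences in advance. Call $t$ good if, for all $a$ and $1\le s<t$, the average of the first $s$ rewards of $(i,a)$ is within $\sqrt{3\log t/(2s)}$ of $\mu_i(a)$. The number $W_i$ of other rounds has mean at most $\sum_t 2N(t-1)t^{-3}\le N$.

Suppose that $i$ errs in a good round $t\le n$, with $m_t(i)=a$ and $T_{i,a}(t)=s\ge1$. Then
\[
\mu_i(a)+2\sqrt{3\log t/(2s)}\ \ge\ u_{i,a}(t)\ \ge\ \mu_i(a)+\Delta_{i,a},
\]
so $s\le 6\log n/\Delta_{i,a}^2$. Each such round increases $T_{i,a}$. The case $s=0$ adds at most one round per arm.
\end{proof}

\begin{lemma}\label{lem:noerr}
An agent who does not err in round $t$ is in no blocking pair of $m_t$. If no agent errs, then $m_t$ is anchored.
\end{lemma}

\begin{proof}
Run GS one proposal at a time. An agent who does not err has proposed to every arm that it desires and has been rejected. This proves the first claim. The last proposal goes to an arm with no earlier proposal, since otherwise someone would be rejected and the algorithm would continue. If no agent errs, no agent desires that arm.
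\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Sum Lemma~\ref{lem:errors} over the agents and apply Lemma~\ref{lem:noerr}. An anchored round gives $i$ a mean reward of at least $\mu_i(\ma(i))$, and any other round falls short of this by at most $1$.
\end{proof}

\subsection{The effect of one slow learner}

We now show that an anchor can keep the market below $\mo$. Given the mean rewards of the agents other than $k$, put
\[
C=1+6\sum_{i\ne k}\sum_a\Delta_{i,a}^{-2},\qquad \delta=\frac1{3\sqrt C}.
\]
We call $k$ \emph{slow} if its mean rewards lie in an interval of length $\delta$. Any agent can be made slow without changing any ranking.

\begin{theorem}\label{thm:slow}
Let $k$ be an anchor of a stable matching $M$, and let $Z=\{a: M^{-1}(a)\succ_a k\}$. If $k$ is slow, then almost surely, in all but $o(n)$ of the first $n$ rounds, $m_t$ belongs to
\[
\mathcal S(M,k)=\{m \text{ stable}:\ m^{-1}(a)\succ_a k\text{ for all }a\in Z\}.
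\]
Hence $\liminf_n\overline R_i(n)/n>0$ for every agent $i$ who receives $\mo(i)$ in no matching of $\mathcal S(M,k)$.
\end{theorem}

Agent $k$ may well sample the arms in $Z$, because the exploration of other agents can free them. The point is that these samples are too few. Agent $k$ keeps proposing to every arm in $Z$, and each of them must hold someone it prefers to $k$.

\subsubsection{Proof of Theorem~\ref{thm:slow}}

\begin{lemma}\label{lem:up}
If $k$ is an anchor of $m$ and $m'\succeq m$ is stable, then $m'(k)=m(k)$ and $k$ is an anchor of $m'$.
\end{lemma}

\begin{proof}
The agent holding $m(k)$ in $m'$ weakly prefers it to its own partner in $m$, but does not desire it at $m$. So that agent is $k$. An arm desired at $m'$ is also desired at $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We first show that if $m_t(k)=a\in Z$, then an agent other than $k$ errs in round $t$. Suppose not. Modify the market so that $k$ ranks $a$ first and $M(k)$ second, and keep all other true rankings. In the modified market $m_t$ is stable, by Lemma~\ref{lem:noerr}. So is $M$, because $a\in Z$, and $k$ is still its anchor. The agent-optimal matching of the modified market gives $k$ the arm $a$ by (F1), and the arm $M(k)\neq a$ by Lemma~\ref{lem:up}. This is a contradiction.

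The remaining statements hold almost surely. By Lemma~\ref{lem:errors}, $T_{k,a}(t)\le C\log t$ for all $a\in Z$ and all large $t$. The bonus of such an arm is then at least $\sqrt{3/(2C)}>3\delta$. By the strong law of large numbers there is a finite $s_0$ such that all averages of $k$ based on at least $s_0$ samples are accurate to within $\delta/2$. Indices based on fewer than $s_0$ samples tend to infinity with $t$. Therefore, for all large $t$,
\[
u_{k,a}(t)>\mu_k(a)+2\delta\qquad\text{for all }a\in Z.
\]
In all but $N(\sqrt n+1)$ of the first $n$ rounds, the arm $b=m_t(k)$ has $T_{k,b}(t)\ge\sqrt t$. For large $t$ this gives $u_{k,b}(t)<\mu_k(b)+\delta\le\mu_k(a)+2\delta$. In such a round $k$ ranks every $a\in Z$ above its match, so every $a\in Z$ has rejected $k$. Finally, $m_t$ is stable in all but $O(\log n)$ rounds, by Lemmas~\ref{lem:errors} and~\ref{lem:noerr}. The claim about regret follows by bounded convergence.
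\end{proof}

\section{Centralized UCB in random markets}

In a \emph{uniformly random market}, all $2N$ rankings are independent and uniform. The mean rewards may be any numbers consistent with the rankings, chosen after the rankings are drawn. Regret is evaluated in the realized market. We write ``whp'' for ``with probability tending to one as $N\to\infty$'', and put
\[
\ell=\log N,\qquad \lambda_N=\frac{N\log\log N}{\log N}.
\]

\begin{theorem}\label{thm:main}
In a uniformly random market the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The number $V$ of vulnerable agents satisfies $V/\lambda_N\to1$ in probability. All other agents have $\overline R_i(n)\le B(n)$, for all $n$ and all mean rewards.
\item For every $\varepsilon>0$, whp there are an agent $k$ and a set of at least $(1-\varepsilon)\lambda_N$ vulnerable agents, all of whom have linear agent-optimal regret whenever $k$ is slow.
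\item There is a constant $c$ such that whp every agent $i$ has $\ma(i)$ among its top $c\log^2N$ arms.
\end{enumerate}
\end{theorem}

Parts (a) and (b) give the worst case over mean rewards to first order. For comparison, a given agent whp has of order $\log N$ stable partners \cite{kmp}, so the pessimal and optimal benchmarks agree for only $o(N)$ agents. Part (c) shows that even vulnerable agents lose little, since the worst rank in $\mo$ itself is of order $\log^2N$ \cite{pittel92}.

A rank guarantee for almost all agents holds without any assumption on the arms. It is proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:arbitrary}
Fix arbitrary rankings for the arms, and let the agents' rankings be independent and uniform. For any $\omega_N\to\infty$, the expected number of agents $i$ for whom $\ma(i)$ is not among the top $\omega_N\log^2N$ arms is $o(N)$.
\end{theorem}

\begin{example}[Distinct favorites]
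Suppose that arm $i$ ranks agent $i$ first, for every $i$. The pessimal match of agent $i$ is then arm $i$, whose rank is uniform on $\{1,\dots,N\}$. The pessimal benchmark is no better than a random assignment. By Theorems~\ref{thm:anchor} and~\ref{thm:arbitrary}, centralized UCB gives almost every agent an arm of polylogarithmic rank in almost every round.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}

We move down from $\mo$ through the stable matchings and reveal the rankings only as they are needed.

\subsubsection{Rotations and descents}

We recall the standard rotation machinery \cite{il,gi}. For a stable matching $M$, let $s_M(i)$ be the favorite arm of $i$ among those that prefer $i$ to their partner, if there is one. By stability, $i$ prefers $M(i)$ to $s_M(i)$. A \emph{rotation} is a cycle of distinct agents in which the arm $s_M(i)$ of each agent is held by the next. \emph{Eliminating} the rotation moves each of its agents $i$ to $s_M(i)$. The result is stable, because arms only improve, and no arm that $i$ ranks above $s_M(i)$ preferred $i$ to its old partner.

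\begin{lemma}\label{lem:next}
Let $M\succeq m$ be stable and $m(i)\ne M(i)$. Then $s_M(i)$ exists, $i$ weakly prefers it to $m(i)$, and its partner $j$ in $M$ also has $m(j)\ne M(j)$.
\end{lemma}

\begin{proof}
By (F2), the arm $m(i)$ prefers $i$ to its partner in $M$. This gives the first two claims. For $a=s_M(i)$, either $m(i)=a$ or $i$ desires $a$ at $m$. In both cases $m^{-1}(a)\succeq_a i\succ_a j$.
\end{proof}

A \emph{descent from agent $i$} updates a stable matching $M$ using a stack, which initially contains only $i$. While the stack is nonempty, let $j$ be its top agent and let $j'$ be the partner of $s_M(j)$.
\begin{itemize}[leftmargin=*]
\item If $j'$ is not on the stack, push it.
\item Otherwise the agents from $j'$ to the top form a rotation. Eliminate it and pop them.
\end{itemize}
The descent is \emph{stuck} if $s_M(j)$ does not exist. For every agent $j$ below the top, $s_M(j)$ is held by the next agent on the stack. Eliminations preserve this property, since the remaining agents keep their partners and arms only improve.

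\begin{lemma}\label{lem:descent}
Let $M\succeq m$ be stable and $m(i)\ne M(i)$. The descent from $i$ does not get stuck. It ends in a stable matching $M'\succeq m$ in which $i$ is worse off than in $M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:next}, pushes and eliminations preserve two conditions: $M\succeq m$, and $m(j)\ne M(j)$ for all $j$ on the stack. The same lemma shows that the descent is never stuck. Each elimination makes some agents worse off, so the descent ends, and its last elimination moves $i$.
\end{proof}

\subsubsection{Revealing the market}

Fix an arm $b$. The \emph{process rooted at $b$} runs GS one proposal at a time. It then runs descents repeatedly, each from the current partner of $b$, until it gets stuck.

We generate the rankings during the process, as in \cite{wilson,kmp}. Let $\xi_1,\xi_2,\dots$ be independent uniform arms, called \emph{draws}. Step $s$ is the use of $\xi_s$. An agent who needs the next entry of its ranking takes draws until it finds an arm that is new to it, and \emph{proposes} to that arm. Its other draws are \emph{repeats}. In a descent, the top agent $j$ finds $s_M(j)$ by checking the last arm it proposed to, and then making further proposals as needed.

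The $r$th proposer to an arm is inserted in a uniform position in that arm's ranking of its proposers. These positions are sampled in advance, independently of each other and of the draws. A proposal is a \emph{record} if it is inserted first, which has probability $1/r$. Given the history up to any step, the full rankings are independent uniform completions of the revealed parts.

Let $\tau$ be the first step by which every arm has been drawn, and $\tau'$ the first by which every arm has been drawn twice. GS ends at step $\tau$. We have $\EE\tau=N\ell+O(N)$. By Newman and Shepp \cite{ns} and Erd\H os and R\'enyi \cite{er},
\begin{equation}\label{eq:dixie}
\EE[\tau'-\tau]=N\log\ell+O(N),\quad\text{and}\quad
\frac{\tau}{N}-\ell\ \text{ and }\ \frac{\tau'}{N}-\ell-\log\ell\ \text{ converge in distribution.}
\end{equation}

We note three properties of the process.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
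\item After GS, each agent has proposed to its partner and to all arms that it desires. An agent off the stack has proposed to no other arm.
\item Each elimination is triggered by a draw of the arm held by the rotation's lowest agent on the stack. Between consecutive draws there is at most one push, counting the start of a descent. Indeed, a newly pushed agent must draw. After an elimination, the new top agent either draws or finds that its last arm still prefers it. That arm is now held by an agent off the stack, who is pushed.
\item After a record at $a$, an agent does not draw again until someone else draws $a$ or a descent starts from this agent. Until then it is the best proposer to $a$. So it is not rejected by $a$, and it is not pushed while it holds $a$.
\end{enumerate}

\begin{lemma}\label{lem:single}
(i) After GS, the partner of an arm that has been drawn only once is an anchor of the current matching $M$.

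(ii) If some anchored matching pairs $i$ with $b$, then the process rooted at $b$ reaches $M(i)=b$ before step $\tau'$.
\end{lemma}

\begin{proof}
Part (i) follows from (P1). For (ii), let $m$ be the anchored matching. By Lemma~\ref{lem:descent}, successive descents preserve $M\succeq m$ until the stack is empty and $M(i)=b$. Then $M$ has an anchor $k$, by Lemma~\ref{lem:up}. By (P1), only $k$ has proposed to $M(k)$, and this was its latest proposal. It has not drawn since, because an agent who starts drawing continues until it proposes. So $M(k)$ has been drawn only once.
\end{proof}

Put $S=\lfloor4N\ell\rfloor$, $L=\lceil30\ell\rceil$ and $D=16L^2$. Let $\mathcal E$ be the event that, in the first $S$ steps, each arm is drawn fewer than $L$ times and each agent draws fewer than $D$ times. We take $N$ large, so that $D\le N/2$. On $\mathcal E$ no agent exhausts its ranking, so the process is not stuck during these steps.

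\begin{lemma}\label{lem:regular}
We have $\PP(\mathcal E^c)=O(N^{-10})$. For each arm, the probability that it is drawn as a repeat in the first $S$ steps is $O(\ell^3/N)$.
\end{lemma}

\begin{proof}
Consider the number of draws of a given arm, and the number of draws that hit the arm of a given agent's latest record. Each count is dominated by $\Bin(S,1/N)$, so it reaches $L$ with probability at most $2^{-L}$. Suppose that none of these $2N$ counts reaches $L$. By (P2), each descent ends with a draw of $b$, so at most $L$ descents start. By (P3), each agent has at most $2L$ records.

While agent $i$ has drawn fewer than $D$ times and no arm has been drawn $L$ times, each draw of $i$ is a record with conditional probability at least $(1-D/N)/L\ge1/(2L)$. The probability that $i$ makes $D$ such draws with at most $2L$ records is at most $\PP(\Bin(D,1/(2L))\le2L)\le e^{-L}$. A union bound gives the first claim.

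On $\mathcal E$, at most $LD$ steps are taken by agents who have already proposed to a given arm. Each of the first $LD$ such steps draws that arm with conditional probability $1/N$. This gives the second claim.
\end{proof}

\subsubsection{Upper bounds}

\begin{lemma}\label{lem:upper}
$\EE V\le(1+o(1))\lambda_N$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and an arm $b$. Suppose that $\mo^{-1}(b)$ is vulnerable. Then an anchored matching gives $b$ a partner better than $\mo^{-1}(b)$, who is its best proposer up to step $\tau$. By Lemma~\ref{lem:single}(ii), the process rooted at $b$ has a record at $b$ at some step in $(\tau,\tau']$.

Let $A$ be the event that $b$ has at least $(1-\varepsilon)\ell$ proposers by step $\tau$, and put $s^*=\lfloor(1-\varepsilon/2)N\ell\rfloor$. If $A$ fails, then $\tau\le s^*$, or $b$ is drawn fewer than $(1-\varepsilon)\ell$ times by step $s^*$, or $b$ is drawn as a repeat by step $s^*$. The number of arms not drawn by step $s^*$ has mean $(1+o(1))N^{\varepsilon/2}$ and variance at most its mean. Chebyshev's inequality, a Chernoff bound and Lemma~\ref{lem:regular} therefore give $\PP(A^c)=O(N^{-\gamma})$ for some $\gamma=\gamma(\varepsilon)>0$.

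The event $A\cap\{\tau<s\le\tau'\}$ is determined before step $s$. On it, step $s$ is a record at $b$ with conditional probability at most $1/((1-\varepsilon)N\ell)$. Summing over $s$ and using \eqref{eq:dixie},
\[
\PP\big(\mo^{-1}(b)\text{ is vulnerable}\big)\le O(N^{-\gamma})+\frac{\EE[\tau'-\tau]}{(1-\varepsilon)N\ell}=\frac{1+o(1)}{1-\varepsilon}\cdot\frac{\log\ell}{\ell}.
\]
Now sum over $b$ and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We have $\PP(\tau'>S)\le N\,\PP(\Bin(S,1/N)\le1)=O(\ell N^{-3})$. On $\mathcal E\cap\{\tau'\le S\}$, Lemma~\ref{lem:single}(ii) shows that every agent paired with $b$ in an anchored matching has $b$ among its top $D$ arms. Take a union bound over $b$.
\end{proof}

\subsubsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $\varepsilon\in(0,1/5)$ and any root $b$. Put
\[
s_0=\lceil N\ell+\varepsilon N\log\ell\rceil,\qquad s_1=\lfloor N\ell+(1-\varepsilon)N\log\ell\rfloor.
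\]
By \eqref{eq:dixie} and Lemma~\ref{lem:regular}, whp $\mathcal E$ holds and $\tau\le s_0<s_1<\tau'$. Stop the process just before step $s_1+1$, and let $M$ be the current matching. Some arm has been drawn only once. Let $k$ be the partner of the lowest-numbered such arm. By Lemma~\ref{lem:single}(i), $k$ is an anchor of $M$. We show that whp at least $(1-5\varepsilon)\lambda_N$ agents miss their optimal match in every matching of $\mathcal S(M,k)$.

\emph{Step 1: many arms receive a record.}
Let $X_a$ and $Y_a$ count the draws of $a$ in steps $[1,s_0]$ and $(s_0,s_1]$. Let $I_a$ indicate that one of the pre-sampled positions for proposers $X_a+1,\dots,X_a+Y_a$ to $a$ is a first position. Given the draws, the $I_a$ are independent, with means $Y_a/(X_a+Y_a)$, where $0/0=0$.

For each $a$, we have $X_a/\ell\to1$ and $Y_a/\log\ell\to1-2\varepsilon$ in probability. By Markov's inequality, whp all but $o(N)$ of the means exceed $(1-3\varepsilon)(\log\ell)/\ell$. By Chebyshev's inequality, whp $\sum_aI_a\ge(1-4\varepsilon)\lambda_N$. By Lemma~\ref{lem:regular}, whp at most $\sqrt N$ arms are drawn as repeats. Every other arm with $I_a=1$ receives a record in $(s_0,s_1]$.

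When an arm receives a record during a descent, its partner is pushed or is already on the stack. Agents leave the stack only through eliminations. So for each of these arms $a$, the agent $\mo^{-1}(a)$ is in an eliminated rotation or on the final stack.

\emph{Step 2: the final stack is short.}
Let $h=\lceil N^{2/3}\rceil$, and measure the height of the stack just before each draw. By (P2), the height grows by at most one per step. If it exceeds $h$, then a record at an arm held by one of the bottom $h$ agents reduces it to at most $h$. As long as the bounds in $\mathcal E$ hold, such a record has conditional probability at least $(h-D)/(NL)$.

A final height above $2h$ requires that each of the last $h$ steps began at height above $h$ and was not such a record. This has probability at most
\[
\PP(\mathcal E^c)+\exp\Big(-\frac{h(h-D)}{NL}\Big)=o(1).
\]

\emph{Step 3: few agents are in small rotations.}
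Let $g=\lceil N^{1/3}\rceil$. Call a rotation \emph{small} if it has at most $g$ agents, and \emph{large} otherwise. By (P2), a step eliminates a small rotation only if it draws an arm held by one of the top $g$ agents. The expected total size of the small eliminated rotations is thus at most $Sg^2/N=O(N^{2/3}\ell)$, and whp the total is at most $N^{3/4}$. With Steps 1 and 2, this shows that whp the large eliminated rotations contain at least $(1-5\varepsilon)\lambda_N$ distinct agents.

\emph{Step 4: agent $k$ forces every large rotation.}
Condition on the history, which determines $M$, $k$ and the eliminated rotations. Let $\rho$ be a large rotation, eliminated from a matching $M_\rho$. Each arm $a$ of $\rho$ exchanged an old partner $i_a$ for a better partner $j_a$.

Agent $k$ has not proposed to at least $g-D$ of these arms. Each of them has fewer than $L$ proposers, and the position of $k$ among those proposers is uniform, independently across arms. So each satisfies
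\begin{equation}\label{eq:between}
j_a\succ_a k\succ_a i_a
\end{equation}
with probability at least $1/L$. There are at most $S$ eliminated rotations, and $S(1-1/L)^{g-D}=o(1)$. Hence whp every large rotation has an arm satisfying \eqref{eq:between}.

Let $a$ be such an arm of $\rho$, and let $m\in\mathcal S(M,k)$. Arms only improve during the process, so $M^{-1}(a)\succ_a k$. It follows that $m^{-1}(a)\succ_a k\succ_a i_a$. By (F2), agent $i_a$ has different partners in $M_\rho$ and $m\wedge M_\rho$. Applying Lemma~\ref{lem:next} around the cycle shows that the same holds for every agent of $\rho$. Each of them is therefore strictly worse off in $m$ than in $M_\rho$, and hence than in $\mo$.

These agents are vulnerable, because $M$ is anchored and lies in $\mathcal S(M,k)$. By Theorem~\ref{thm:slow}, they all have linear regret when $k$ is slow. Since $\varepsilon$ was arbitrary, (b) follows.
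\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Part (b) gives $\EE(1-V/\lambda_N)_+\to0$. With Lemma~\ref{lem:upper},
\[
\EE|V/\lambda_N-1|=\EE(V/\lambda_N-1)+2\,\EE(1-V/\lambda_N)_+\to0.
\]
The regret bound is Theorem~\ref{thm:anchor}.
\end{proof}

\subsection{Incentives}

Liu et al.\ \cite{lmj} showed that a deviating agent cannot beat its optimal stable match by more than $O(\log n)$. This makes UCB nearly a best response for agents with a unique stable partner. Combining their observation with Theorem~\ref{thm:anchor} extends the conclusion to all secure agents.

\begin{corollary}\label{cor:honest}
Suppose that all agents other than $i$ use UCB. By using any other strategy in place of UCB, agent $i$ increases its expected reward over $n$ rounds by at most
\[
n\big(\mu_i(\mo(i))-\mu_i(\ma(i))\big)+2B(n).
\]
In a uniformly random market, whp all but $(1+o(1))\lambda_N$ agents can gain at most $2B(n)$.
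\end{corollary}

\begin{proof}
Suppose that no other agent errs in round $t$. Then $m_t$ is stable in the market where $i$ ranks $m_t(i)$ first and all other rankings are true. In that market GS gives $i$ the arm $m_t(i)$, so $\mu_i(m_t(i))\le\mu_i(\mo(i))$ by (F3). By Lemma~\ref{lem:errors}, any strategy therefore earns at most $n\mu_i(\mo(i))+B(n)$. By Theorem~\ref{thm:anchor}, UCB earns at least $n\mu_i(\ma(i))-B(n)$. The last claim follows from Theorem~\ref{thm:main}(a).
\end{proof}

Liu et al.\ also asked whether an agent facing UCB opponents can beat its pessimal match by more than a logarithmic amount. In a uniformly random market almost every agent beats it by an amount linear in $n$, without deviating.

\section{Related work}

The model and the pessimal guarantee for centralized UCB are due to Liu, Mania and Jordan \cite{lmj}. Their three-agent example, simulated with a small gap for one agent, is the origin of Theorem~\ref{thm:slow}. Guarantees for its decentralized \cite{lrmj} and sleeping \cite{uy} variants also use the pessimal benchmark. Cen and Shah \cite{cs} study UCB learners with costs and transfers. Other algorithms achieve logarithmic agent-optimal regret for all agents \cite{zwf,kl,kwl}, by having the participants follow a common exploration protocol. Our results concern the unmodified platform and unmodified learners.

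The last-proposal argument in Lemma~\ref{lem:noerr} is the classical proof that $\mo$ is weakly Pareto optimal for the agents \cite{roth,gi}. What we add is that this property passes from optimistic reports to true preferences. In school choice, arms that no one desires are called under-demanded \cite{ty}, and our slow agent acts as an interrupter in the sense of Kesten \cite{kesten}. Ortega, Ziegler, Arribillaga and Zhao \cite{ozaz} identified the unenvied agents of $\mo$ with coupons drawn exactly once, and computed their expected number. Lemma~\ref{lem:single} carries this identification to stable matchings below $\mo$.

The link between GS and coupon collecting goes back to Wilson \cite{wilson}. Our process and Lemma~\ref{lem:regular} follow Knuth, Motwani and Pittel \cite{kmp}. Immorlica and Mahdian \cite{im} and Ashlagi, Kanoria and Leshno \cite{akl} bound the number of agents with several stable partners by racing a rejection chain against its arrival at an unmatched participant. Lemma~\ref{lem:upper} uses a similar race, which here ends when the \emph{last} undesired arm is reached. Kupfer \cite{kupfer} shows that one strategic participant on the receiving side raises the proposers' average rank to order $N/\log N$. By contrast, the optimism of all $N$ proposers together leaves every rank at $O(\log^2N)$.

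\section{Discussion}

Centralized UCB does much better than its pessimal guarantee suggests. An optimistic agent keeps proposing to the arms it truly prefers, and GS stops as soon as every arm has a proposal. In a random market these two facts preserve the optimal match of all but a $\log\log N/\log N$ fraction of the agents, and one slow learner shows that this fraction cannot be improved.

Several questions remain. Our lower bound chooses the scale of one agent's rewards, and fewer agents may be harmed when all mean rewards are independent and uniform. Being anchored is necessary for a matching to persist, but we have not characterized the matchings that persist in a given market. We also do not know whether $\log^2N$ can be replaced by $\log N$ in Theorem~\ref{thm:arbitrary}.

\appendix
\section{Proof of Theorem~\ref{thm:arbitrary}}\label{app}

Fix an agent $p$ and sample its ranking in advance. Generate the other agents' rankings from draws $\xi_1,\xi_2,\dots$ that are independent of it, and define $\tau$ and $\tau'$ from these draws as before. Run GS without $p$. This ends at the first step $\tau_0$ by which $N-1$ arms have been drawn. Let $A_p$ consist of the vacant arm and the arms that prefer $p$ to their partner at that time. Then let $p$ enter, finish GS, and run descents from $p$ repeatedly.

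Let $A_p'$ be the set of arms in $A_p$ that do not occur among $\xi_{\tau_0+1},\dots,\xi_{\tau'}$. Both sets are functions of the draws, so they are independent of the ranking of $p$.

We claim that $p$ weakly prefers $\ma(p)$ to every arm in $A_p'$. Let $m$ be anchored. By Lemma~\ref{lem:descent}, the process reaches an empty stack with $M\succeq m$ and $M(p)=m(p)$. As in Lemma~\ref{lem:single}(ii), the arm of an anchor of $M$ has been drawn at most once, so this happens before step $\tau'$. An arm $a\in A_p'$ has then had no proposer that it prefers to $p$. Since $M$ is stable, $p$ does not desire $a$. This proves the claim.

The favorite of $p$ in a fixed set of $r$ arms has expected rank $(N+1)/(r+1)$. Also $\mo(p)\in A_p$, because arms only improve during GS. The total rank in $\mo$ is the number of proposals in GS. When all agents use the draws, this number is at most $\tau$, whatever the arms' rankings. Therefore
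\[
\sum_p\EE\,\frac{N+1}{|A_p|+1}\le\EE\tau\le N(\ell+1).
\]

Now choose $p$ uniformly at random, and put $x=\min\{\omega_N^{1/4},\ell\}$. By Markov's inequality, whp $|A_p|+1\ge N/(x\ell)$. Since $\EE[\tau-\tau_0]=N$ and $x\to\infty$, \eqref{eq:dixie} shows that whp $\tau'-\tau_0\le w:=\lceil N\log(x\ell)\rceil$.

Given the history up to $\tau_0$, the number of arms of $A_p$ missed by the next $w$ draws has mean $(1+o(1))|A_p|/(x\ell)$. Its variance is at most its mean, because the events that two given arms are missed are negatively correlated. By Chebyshev's inequality, whp $|A_p'|\ge N/(2x^2\ell^2)$.

On this event, the favorite of $p$ in $A_p'$ has conditional expected rank at most $2x^2\ell^2$. Its rank exceeds $x^4\ell^2$ with conditional probability at most $2/x^2=o(1)$. Since $x^4\le\omega_N$, the theorem follows from the claim. \qed

\end{document}
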